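# Termination of Data Cleaning with Matching Dependencies: Undecidability and a Trichotomy for Aligned Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semantics of Gardezi, Bertossi and Kiringa, matching dependencies (MDs) are enforced in rounds, and each group of conflicting values is overwritten with an arbitrary common value. Some choice of values always leads to a clean instance, but other choices may go on forever. We ask for which sets of MDs every choice terminates on every instance. Although no tuple is ever created, this problem is undecidable, already for one relation, equality as the only similarity, and an acyclic MD-graph. Whether the number of rounds has a data-independent bound is also undecidable.

We then solve both problems for *aligned* sets, in which each attribute is compared and matched only with its counterpart. We assume that each attribute has one similarity operator, either equality or an operator that, like edit distance, has infinitely many mutually dissimilar pairs of similar values. The worst-case number of rounds is then bounded, or between linear and polynomial, or infinite. We characterize each case and show that every positive integer degree occurs. For these sets, boundedness is decidable in polynomial time and termination is PSPACE-complete.

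## 1. Introduction

A matching dependency [6, 7] prescribes that two tuples with similar values in some attributes be given equal values in others. It does not say what the common values are. Gardezi, Bertossi and Kiringa [8] turned this into a cleaning process, or *chase*. In each round, all groups of values that have to be matched and are not yet equal are overwritten with arbitrary common values. An update can create similarities and destroy them, so values that were matched may later be separated.

**Example 1.** Consider $R(A,B)$ with the MDs $R[A]=R[A]\to R[B]\rightleftharpoons R[B]$ and $R[B]=R[B]\to R[A]\rightleftharpoons R[A]$. As observed in [1, Example 4], the chase can alternate forever between the following instances.

| | $t_1$ | $t_2$ | $t_3$ | $t_4$ |
|---|---|---|---|---|
| $D_0$ | $(a,c)$ | $(b,c)$ | $(b,d)$ | $(a,d)$ |
| $D_1$ | $(a,c)$ | $(a,d)$ | $(b,d)$ | $(b,c)$ |

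Now take three attributes, with one such MD from each attribute to each of the other two. There are more cycles than before. Nevertheless, we will see that every chase of every instance terminates. □

Two general facts were known. Every instance has *some* terminating chase [8, Theorem 2]. For *strongly acyclic* sets of MDs, every chase terminates within a number of rounds that does not depend on the data [9], [1, Theorem 1]. Cases that need several rounds were left for further research in [8]. The later work in [1] concentrates on query answering under strongly acyclic sets.

This leaves open which sets of MDs can be handed to a cleaning procedure without knowing how it will choose values. Other frameworks obtain termination by changing the semantics, so that values only move upwards in an order [2, 10]. Work on optimal update repairs, such as [15], concerns the final instance and not the process. Chase termination is undecidable for tuple-generating dependencies [4, 11], but there the instance can grow. For equality-generating dependencies, the classical counterpart of MDs, the classical chase always terminates.

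Our results are the following.

1. Termination on all instances is undecidable for MDs on one relation with equality, even if the MD-graph is acyclic, and even if conflicts are always resolved by majority. Without the restriction on the graph, it is undecidable for every similarity operator with infinitely many pairwise dissimilar values.
2. The existence of a data-independent bound on the number of rounds is undecidable for MDs on one relation with equality.
3. We classify all aligned sets whose operators are *exact* or *fuzzy* (Definition 2). Aligned sets include all sets of functional dependencies, read as MDs. Their chases are bounded, of polynomial worst-case length, or possibly infinite. In particular, if such a set terminates at all, it does so in polynomially many rounds. Every positive integer degree occurs.
4. For the same class, termination is PSPACE-complete and boundedness is decidable in polynomial time.

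Section 2 recalls the semantics. Section 3 presents the undecidability results, Section 4 the classification, and Section 5 the complexity of its criteria. Section 6 concludes. Proofs are in the appendix.

## 2. Preliminaries

Instances are finite, and tuples have identifiers that are never updated. A *cell* is a pair $(t,A)$ of a tuple and one of its attributes. An MD has the form
$$\bigwedge_i R[A_i]\approx_i S[B_i]\ \to\ \bigwedge_j R[C_j]\rightleftharpoons S[E_j],$$
where $R$ and $S$ may coincide, the left side is nonempty, and each $\approx_i$ is reflexive and symmetric. An attribute is *changeable* if it occurs on the right of some MD. The *MD-graph* of a finite set $M$ of MDs has an edge from $m$ to $m'$ if an attribute on the right of $m$ occurs on the left of $m'$.

The *matching graph* of an instance $D$ has the cells as vertices. It joins $(t,C_j)$ to $(s,E_j)$ whenever $t\in R$ and $s\in S$ satisfy the left side of an MD as above. A connected component is *dirty* if it holds two different values. The cells of dirty components are the *modifiable* ones of [8, Definition 2].

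We write $D\Rightarrow D'$ if $D'$ results from $D$ by giving each dirty component one arbitrary value and changing nothing else. This is the satisfaction relation of [8, Definition 3]. An instance without dirty components is *stable*.

**Definition 1.** A *chase* is a finite or infinite sequence $D_0\Rightarrow D_1\Rightarrow\cdots$ in which no stable instance has a successor. The step $D_i\Rightarrow D_{i+1}$ is *round* $i$. Let $r_M(n)$ be the supremum of the number of rounds over all chases of instances with at most $n$ tuples. The set $M$ is *terminating* if it has no infinite chase, and *bounded* if $r_M$ is bounded by a constant. □

A *majority chase* always gives a dirty component one of its most frequent values. Constants in asymptotic bounds may depend on $M$.

## 3. Undecidability of Termination

With equality as similarity, an instance has only finitely many possible states up to renaming of values. Termination on a given instance is therefore decidable. This fails when we quantify over instances.

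**Theorem 1.**

(a) It is undecidable whether a set of MDs is terminating. This holds for sets on a single predicate that use only equality and whose MD-graph is acyclic, with no path of two edges.

(b) For the same sets, it is undecidable whether all majority chases terminate.

(c) Let $\approx$ be any similarity operator with infinitely many pairwise dissimilar values. It is undecidable whether a set of MDs on a single predicate that uses only $\approx$ is terminating. □

An MD cannot require a tuple to exist, but nontermination can. Consider three cells $p,c,q$ whose only possible edges are $p$–$c$ and $c$–$q$. If $c$ changes infinitely often, then *both* edges must appear and disappear infinitely often. We let one edge be controlled by an eastern neighbour and the other by a northern neighbour. The tuples that change forever then form a periodic tiling of the plane.

**Theorem 2.** It is undecidable whether a set of MDs on a single predicate that uses only equality is bounded. □

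Both proofs compare different attributes with each other in order to follow pointers. We now consider MDs that do not do this.

## 4. Aligned MDs: A Trichotomy

Fix predicates $R$ and $S$, possibly equal, with the same set $\mathcal A$ of $k$ attributes and one operator $\approx_A$ for each attribute. A set of MDs is *aligned* if, after right sides are split, all its members have the form
$$\bigwedge_{A\in X}R[A]\approx_A S[A]\ \to\ R[C]\rightleftharpoons S[C].$$
We abbreviate this MD as $X\to C$, and we allow $C\in X$. For $R\ne S$, this is the pair-preserving form of [1], up to renaming of attributes.

**Definition 2.** An attribute and its operator are *exact* if the operator is equality on an infinite domain. They are *fuzzy* if there are distinct values $a_0,a_0',a_1,a_1',\dots$ such that $a_m\approx a'_m$ for all $m$, and no other two of these values are similar. □

Edit distance at most $\delta$, for $\delta\ge1$, is fuzzy: take the strings of lengths $(\delta+2)m$ and $(\delta+2)m+1$ over one letter. Distance at most $\delta$ on the integers is fuzzy for the same reason. *In Sections 4 and 5, every attribute is assumed to be exact or fuzzy.*

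For $Y,V\subseteq\mathcal A$, let
$$F(Y)=\{C\mid X\to C\in M\text{ for some }X\subseteq Y\},\qquad F_V(Y)=F(Y)\cup(Y\setminus V).$$
If two tuples are similar on $Y$, and only attributes of $V$ change in the next round, then the tuples are afterwards similar on $F_V(Y)$. A set $Y$ is *closed* if $F(Y)\subseteq Y$. Its least closed superset is denoted $Y^+$.

### 4.1 Self-sustaining sets

**Definition 3.** An attribute $A\in V$ *recurs in* $V$ if there are $Y\subseteq\mathcal A$ and $p\ge1$ such that
$$A\in F(Y),\qquad F_V^{\,p}(Y)\subseteq Y\setminus\{A\},$$
and, in case $A$ is exact, $A\notin Y$. Let $\Phi(V)$ be the set of attributes that recur in $V$. A nonempty set $V$ with $\Phi(V)=V$ is *self-sustaining*. □

Informally, $A$ recurs if a pair of tuples can return to the same conflict on $A$, provided that it is always free to change the attributes in $V$.

If $V\subseteq V'$, then $F_{V'}(Y)\subseteq F_V(Y)$ for all $Y$, so $\Phi$ is monotone. Let $V_0$ be the set of changeable attributes and $V_{j+1}=\Phi(V_j)$. This sequence decreases, and each of its members contains every self-sustaining set. Hence there is no self-sustaining set iff $V_d=\emptyset$ for some $d\le k$.

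**Example 2.** Let $M=\{KA\to B,\ LB\to A,\ KL\to A,\ KL\to B\}$, with $R=S$ and exact attributes. On two tuples, every chase stops after at most one round. However, for $V=\{A,B\}$ the map $F_V$ gives
$$\{K,A\}\mapsto\{K,B\}\mapsto\{K\},\qquad \{L,B\}\mapsto\{L,A\}\mapsto\{L\}.$$
So $V$ is self-sustaining. The proof of Theorem 3 combines these sequences into an infinite chase on 16 tuples. There, the conflicts of some pairs make the cells of other pairs modifiable. □

### 4.2 Stratifiable sets

**Definition 4.** Let $\Sigma_0=\emptyset$. Obtain $\Sigma_{j+1}$ from $\Sigma_j$ by adding each attribute $C$ such that, for every MD $X\to C$,

- $C\in(X\cap\Sigma_j)^+$, or
- $C\in X$ and $C$ is exact.

The set $M$ is *stratifiable* if $\Sigma_k=\mathcal A$. □

### 4.3 The classification

**Theorem 3.** Let $M$ be an aligned set on $k$ attributes, each exact or fuzzy. Exactly one of the following holds.

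(a) $M$ is stratifiable, and $r_M(n)\le k^2$ for all $n$.

(b) $M$ is not stratifiable and has no self-sustaining set. Then $M$ is terminating, and $r_M(n)$ is $\Omega(n)$ and $O(n^d)$, where $d\le k$ is least with $V_d=\emptyset$.

(c) $M$ has a self-sustaining set, and some instance has an infinite chase. □

The case depends on the operators only through which attributes are exact. The criteria take a familiar form in two situations. The *attribute graph* of $M$ has an edge from $B$ to $C$ whenever $B\in X$ for some MD $X\to C$.

**Corollary 1.** Suppose also that every left side has one attribute. Then $M$ is terminating iff, in every strongly connected component of the attribute graph that contains a cycle, the greatest common divisor of the cycle lengths is 1. □

This explains Example 1. Its first graph has period 2, whereas its second has cycles of lengths 2 and 3.

**Corollary 2.** An aligned set with only exact attributes is bounded iff, as a set of functional dependencies, it is logically equivalent to one with an acyclic attribute graph. □

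No single polynomial can replace the upper bound in case (b).

**Proposition 1.** For every $d\ge1$, there is an aligned set $M_d$, on two predicates and with exact attributes, such that $r_{M_d}(n)=\Theta(n^d)$. □

## 5. Deciding Termination for Aligned MDs

The conditions in Theorem 3 mention only sets of attributes, so they are decidable. Their costs differ considerably.

**Theorem 4.** Suppose an aligned set $M$ is given, with each attribute marked as exact or fuzzy.

(a) Whether $M$ is bounded can be decided in polynomial time.

(b) Deciding whether $M$ is terminating is PSPACE-complete. Hardness holds for one predicate and exact attributes. □

The hardness proof uses MDs $X\to C$ with $C\in X$. Under equality these are logically trivial, but they affect the chase, because they make equal values change together.

## 6. Conclusions

No decidable condition captures exactly the terminating sets of MDs, or the bounded ones. For aligned sets with exact or fuzzy attributes, both properties have effective characterizations, and termination implies a polynomial bound on the number of rounds.

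Three questions remain. We have not determined the exact growth rate for every set in case (b) of Theorem 3. We do not know whether termination is easier to decide when MDs with $C\in X$ are excluded. Finally, the upper bounds in Theorem 3 hold for every way of choosing values, but the lower bounds use the freedom of choice in [8]. We have not characterized the aligned sets whose majority chases all terminate.

## Appendix A. Auxiliary Results and Proofs

### Proof of Theorem 1

A *tile system* is a finite set $T$ with relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$. A *periodic tiling* is a map $f:(\mathbb Z/m\mathbb Z)^2\to T$, for some $m\ge1$, such that $(f(x,y),f(x+1,y))\in\mathit{Hor}$ and $(f(x,y),f(x,y+1))\in\mathit{Ver}$ for all $x,y$. It is undecidable whether a tile system has a periodic tiling [12]. We construct a set $M$ that has an infinite chase iff there is one.

*The MDs.* The predicate $R$ has the *static* attributes
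$$\mathit{Id},\ \mathit{East},\ \mathit{West},\ \mathit{North},\ \mathit{South},\ \mathit{Diag},\ O,\ O',\ L_\tau\ (\tau\in T),$$
and the further attributes $C,C',P,Q$. We write MDs as conditions on two tuples $t,s$. Define
$$\begin{aligned}
\mathrm{east}(t,s):\quad&t[\mathit{East}]=s[\mathit{Id}]\wedge t[\mathit{Id}]=s[\mathit{West}]\wedge t[\mathit{Diag}]=s[\mathit{North}]\wedge t[O]=s[O],\\
\mathrm{north}(t,s):\quad&t[\mathit{North}]=s[\mathit{Id}]\wedge t[\mathit{Id}]=s[\mathit{South}]\wedge t[\mathit{Diag}]=s[\mathit{East}]\wedge t[O]=s[O].
\end{aligned}$$
A tuple $t$ *carries* $\tau$ if $t[L_\tau]=t[O]$. In the presence of $t[O]=s[O]$, this is expressed by the legal atom $t[L_\tau]=s[O]$, and symmetrically for $s$. The MDs are:

0. If $t[\mathit{Id}]=s[\mathit{Id}]$, then $t[C]\rightleftharpoons s[C']$, and $t[A]\rightleftharpoons s[A]$ for every $A\ne\mathit{Id}$.
1. For $(\tau,\tau')\in\mathit{Hor}$: if $\mathrm{east}(t,s)$, $t$ carries $\tau$, $s$ carries $\tau'$ and $t[O']=s[C]$, then $t[C']\rightleftharpoons s[P]$.
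2. For $(\tau,\tau')\in\mathit{Ver}$: if $\mathrm{north}(t,s)$, $t$ carries $\tau$, $s$ carries $\tau'$ and $t[O]=s[C]$, then $t[C']\rightleftharpoons s[Q]$.
3. For $\tau\ne\tau'$: if $\mathrm{east}(t,s)$ and $t$ carries both $\tau$ and $\tau'$, then $t[C']\rightleftharpoons s[P]$.

The attribute $\mathit{Id}$ is unchangeable, and $C',P,Q$ occur on no left side. So every edge of the MD-graph goes from MD 0 to another MD.

*From a tiling to a chase.* Take one tuple for each point $(x,y)$ of the torus, with $\mathit{Id}=(x,y)$. The five pointer attributes hold the four neighbours and $(x+1,y+1)$. Let $L_\tau=0$ for $\tau=f(x,y)$, and $L_\tau=1$ otherwise. Put $O=P=0$ and $O'=Q=C=C'=1$.

When all $C$-values are 1, each tuple's $C$- and $C'$-cells form a dirty component with the $P$-cell of its eastern neighbour. Give these components the value 0. When all $C$-values are 0, the same cells form a dirty component with the $Q$-cell of the northern neighbour. Give these components the value 1. There are no other dirty components, and this repeats forever.

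*From a chase to a tiling.* Consider any infinite chase. From $D_1$ on, tuples with the same $\mathit{Id}$ have identical values and satisfy $C=C'$. Also, static attributes no longer change, since only MD 0 matches them. Call a class of tuples with the same $\mathit{Id}$ a *node*. The conditions east and north define fixed partial injections $h$ and $v$ on the nodes.

By MD 0, the $C$- and $C'$-cells of a node $t$ always lie in one component, and we treat them as one cell $c_t$. Define $p_t$ and $q_t$ likewise for $P$ and $Q$. The only other possible edges are the *east link* $c_t$–$p_{h(t)}$ and the *north link* $c_t$–$q_{v(t)}$. Since $h$ and $v$ are injective, links of different nodes share no cell. The only changing value on which the east link depends is $c_{h(t)}$, and the only one on which the north link depends is $c_{v(t)}$.

Call $t$ *live* if $c_t$ changes infinitely often. Once $c_t$ has stopped changing, $p_{h(t)}$ and $q_{v(t)}$ change at most once each. Hence some node is live.

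Let $t$ be live. Suppose that one of its links is eventually always absent, which includes the case of a missing neighbour. Then the next change of $c_t$ makes it equal to the end of the other link, and it never changes again. Suppose instead that one link is eventually always present. Its ends are then equal from some point on. The next change of $c_t$ makes all three cells equal, and again there are no further changes.

Both links therefore appear and disappear infinitely often. It follows that $h(t)$ and $v(t)$ exist and are live. No MD of type 3 applies to $t$, as it would make the east link permanent. So the links come from MDs of types 1 and 2. Thus each live node carries exactly one tile, and this tile is compatible with those of $h(t)$ and $v(t)$.

The injections $h$ and $v$ permute the finite set of live nodes. They commute, because $v(h(t))$ and $h(v(t))$ both have identifier $t[\mathit{Diag}]$. Fix a live $t$. Assigning to $(x,y)$ the tile of $h^xv^y(t)$ gives a periodic tiling. This proves (a).

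For (b), add attributes $P',P'',Q',Q''$. Let MD 0 also match $P$ with $P',P''$ and $Q$ with $Q',Q''$. The second direction is unchanged. In the first, each dirty component now consists of two cells with the old value and three with the chosen value. The infinite chase is therefore a majority chase.

For (c), replace equality by $\approx$ in the MDs. Add $R[A]\approx R[B]\to R[A]\rightleftharpoons R[B]$ for all static $A,B$, including $A=B$. The first direction works with pairwise dissimilar values. For the second, static cells with equal values always lie in one component. Every round that changes a static cell thus reduces the number of distinct static values. So the static cells eventually stop changing, and from then on similar static cells are equal. The previous argument applies from the next round on. □

### Proof of Theorem 2

It is undecidable whether a Turing machine has an infinite run from some configuration with arbitrary infinite tape contents [14]. By compactness, it has one iff it has arbitrarily long runs from such configurations. This problem was used for Datalog boundedness in [13].

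Represent the tape by two infinite stacks. Split each step into at most four instructions, each of which pops or pushes a specified symbol on one stack and changes the state. This preserves the existence of arbitrarily long runs.

The attributes are $\mathit{Id},\mathit{Next},\mathit{Prev},O,C,P$, an attribute $L_q$ for each state, and $\mathit{St}_i,\mathit{Tail}_i,L_{i,a}$ for each stack $i\in\{1,2\}$ and symbol $a$. Carrying $q$ or $(i,a)$ is defined as before. Let
$$\mathrm{succ}(s,t):\quad s[\mathit{Next}]=t[\mathit{Id}]\wedge s[\mathit{Id}]=t[\mathit{Prev}]\wedge s[O]=t[O].$$
The MDs are:

1. Tuples equal on $\mathit{Id}$ are matched on every other attribute. Tuples equal on $\mathit{St}_i$ are matched on $\mathit{Tail}_i$ and on all $L_{i,a}$.
2. Each instruction from $q$ to $q'$, on stack $i$ with symbol $a$, gives an MD with right side $s[P]\rightleftharpoons t[C]$. Its left side requires $\mathrm{succ}(s,t)$, $s[C]=t[O]$, $s[\mathit{St}_{3-i}]=t[\mathit{St}_{3-i}]$, and that $s$ carries $q$ and $t$ carries $q'$. For a pop, it also requires that $s$ carries $(i,a)$ and $s[\mathit{Tail}_i]=t[\mathit{St}_i]$. For a push, it requires that $t$ carries $(i,a)$ and $s[\mathit{St}_i]=t[\mathit{Tail}_i]$.
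3. If $\mathrm{succ}(s,t)$, and $t$ carries two states or two symbols for the same stack, then $s[P]\rightleftharpoons t[C]$.

Given a run of length $r$, describe its configurations by a list of tuples $t_0,\dots,t_r$, using one value for each stack content that is needed. Put $O=P=0$ everywhere, $C=0$ in $t_0$, and $C=1$ elsewhere. Setting $t_{j+1}[C]$ to 0 in round $j$ gives a chase with $r$ rounds.

Conversely, in any chase, only $C$ and $P$ change from $D_2$ on. Define nodes as before. A node $t$ has at most one link, $c_t$–$p_s$, where $s$ is its predecessor. Links of different nodes share no cell, so once a link has been present, its ends stay equal.

Suppose the link of $t$ is dirty in $D_j$, with $j\ge3$. Then it was absent in $D_{j-1}$. So no MD of type 3 applies to $t$, an MD of type 2 does, and $c_s$ changed in round $j-1$. Thus the link of $s$ was dirty in $D_{j-1}$.

A chase that has a round $r$ therefore yields nodes $t_3,\dots,t_r$, with consecutive nodes related by an instruction. They have a common $O$-value. Each carries exactly one state and at most one symbol per stack.

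For a value $x$, define an infinite word $w_i(x)$ as follows. If some $t_j$ has $\mathit{St}_i=x$ and carries $(i,a)$, let $w_i(x)=a\,w_i(t_j[\mathit{Tail}_i])$. Otherwise let it be a fixed infinite word. By the MDs of type 1, this does not depend on the choice of $t_j$. The states of the $t_j$, together with the words $w_i(t_j[\mathit{St}_i])$, form a run of length $r-3$.

So the set of MDs is bounded iff the runs have bounded length. □

### Auxiliary results for aligned sets

From now on $M$ is aligned. A *pair* is $(t,s)$ with $t\in R$ and $s\in S$. Let $\sigma_i(t,s)$ be the set of attributes on which it is similar in $D_i$. The pair *violates* $A$ in $D_i$ if $A\in F(\sigma_i(t,s))$ and $t[A]\ne s[A]$. An attribute changes in round $i$ iff some pair violates it in $D_i$. For exact attributes, $a_0,a_1,\dots$ denote any distinct values.

**Lemma 1.** Suppose only attributes of $V$ change between $D_i$ and $D_{i+r}$, where $r\ge1$, and let $Y\subseteq\sigma_i(t,s)$. Then in $D_{i+r}$ the pair is similar on $F_V^r(Y)$ and equal on $F_V^r(Y)\cap V$.

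*Proof.* One round makes the pair equal on $F(Y)$ and keeps it similar on $Y\setminus V$. Apply this $r$ times. □

**Lemma 2.** Consider consecutive rounds of a chase on $n$ tuples in which only attributes of $V$ change. Attributes of $V\setminus\Phi(V)$ change in only $O(n)$ of these rounds.

*Proof.* Since $F_V$ is a map on a finite set, some power $e=F_V^{\ell}$ with $\ell\ge1$ is idempotent. Disregard the last $\ell$ rounds. Suppose that in one of the other rounds, say round $i$, a pair $(t,s)$ violates $A\in V\setminus\Phi(V)$. Put $Y=\sigma_i(t,s)$.

We claim that $t$ and $s$ differ in $D_i$ on some $E\in e(Y)\cap V$. Otherwise $e(Y)\cap V\subseteq Y\setminus\{A\}$. By Lemma 1 we also have $e(Y)\setminus V\subseteq\sigma_{i+\ell}(t,s)\setminus V=Y\setminus V$. Hence $e(Y)\subseteq Y\setminus\{A\}$. If $A$ is exact, then $A\notin Y$. So $A$ recurs in $V$, a contradiction.

Charge round $i$ to the edge $\{t,s\}$, with colour $(E,\ i\bmod\ell)$. By Lemma 1 and idempotence, $t$ and $s$ are equal on $E$ in all the instances $D_{i+\ell},D_{i+2\ell},\dots$ of this part of the chase. When an edge is charged, its ends differ on $E$, while the ends of every earlier edge of its colour are equal on $E$. So the edges of one colour are distinct and form a forest. The number of rounds in question is at most $k\ell(n-1)+\ell$. □

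**Lemma 3.** Let $A\in V$ be exact. Suppose that for every MD $X\to A$ with $A\notin X$, there is an MD $X'\to A$ with $X'\subseteq(X\setminus V)\cup\{A\}$. Then $A$ does not recur in $V$.

*Proof.* If $A\in F(Y)\setminus Y$, then $X\subseteq Y$ for such an MD. By induction, $F_V^p(Y)$ contains $(X\setminus V)\cup\{A\}$ for every $p\ge1$. □

### Proof of Theorem 3

We prove the two upper bounds and the two lower bounds. Together they also show that the three cases exclude each other.

For the lower bounds we may assume $R=S$. Otherwise, put a copy of every tuple in each predicate. The two copies are joined on every changeable attribute, so every chase of the original instance is reproduced.

*The bound in (a).* We show by induction on $j$ that no attribute of $\Sigma_j$ is violated from $D_{jk}$ on. Let $V=\mathcal A\setminus\Sigma_j$ and $C\in\Sigma_{j+1}\setminus\Sigma_j$.

For a given pair, the set $Y=\sigma_i(t,s)\cap\Sigma_j$ is the same for all $i\ge jk$. Since $Y\subseteq F_V(Y)$, the sets $F_V^r(Y)$ increase with $r$, and they contain $Y^+$ for $r\ge k$. Suppose the pair satisfies the left side of $X\to C$ in $D_i$, with $i\ge(j+1)k$. If $C\in(X\cap\Sigma_j)^+$, then $C\in Y^+$, and the pair is equal on $C$ by Lemma 1. Otherwise $C\in X$ and $C$ is exact, so the pair is again equal on $C$. Hence no chase has more than $k^2$ rounds.

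*The upper bound in (b).* Fix a finite chase. Let $N_j$ count its rounds in which an attribute outside $V_j$ changes, so that $N_0=0$. Removing these rounds leaves at most $N_j+1$ intervals, and Lemma 2 applies to each with $V=V_j$. Thus $N_{j+1}\le N_j+(N_j+1)\cdot O(n)$, which gives
$$N_j=O(n^j).\tag{1}$$
If $V_d=\emptyset$, then $N_d$ counts all rounds.

*The infinite chase in (c).* We use a direct product, as in the construction of Armstrong relations [5], but with factors that vary over time.

Let $V$ be self-sustaining. For each $A\in V$, take $Y_A$ and $p_A$ as in Definition 3. Put $Y_{A,r}=F_V^r(Y_A)$ for $0\le r<p_A$, and read the index $r$ modulo $p_A$. Then
$$F_V(Y_{A,r})\subseteq Y_{A,r+1}\ \text{ for all }r,\qquad A\in F(Y_{A,0}),\qquad A\notin F(Y_{A,-1}).\tag{2}$$
In particular, $Y_{A,r}\setminus V$ does not depend on $r$.

Let $J$ be the set of *coordinates* $(A,r)$, with $A\in V$ and $r\in\mathbb Z/p_A\mathbb Z$. The *state* of $(A,r)$ at time $i$ is $Y_{A,r+i}$. The instance $D_i$ has one tuple for each $x\in\{0,1\}^J$.

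To define $x[B]$ in $D_i$, set to zero all coordinates of $x$ whose state contains $B$, and read the result as a binary number $m$. Let $x[B]=a_m$, with one exception. If $B\in V$, $B\in Y_B$ and $x_{(B,-i)}=1$, let $x[B]=a'_m$. In this case $B$ is fuzzy, by Definition 3. By construction, $\sigma_i(x,y)$ is the intersection of the states of the coordinates at which $x$ and $y$ differ, and is $\mathcal A$ if $x=y$. We verify that $D_i\Rightarrow D_{i+1}$.

First, let $B\in F(\sigma_i(x,y))$. Every coordinate at which $x$ and $y$ differ has a state $Y$ with $B\in F(Y)$. By (2), its next state contains $B$. So $x$ and $y$ get the same number $m$ for $B$ at time $i+1$. If $B\in V$, the coordinate $(B,-i-1)$ has state $Y_{B,-1}$ at time $i$, so by (2) $x$ and $y$ agree there. The exception therefore applies to both or to neither. Hence $x[B]=y[B]$ in $D_{i+1}$.

Second, attributes outside $V$ never change.

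Third, let $A\in V$, let $x$ be any tuple, and obtain $y$ from $x$ by flipping the coordinate $(A,-i)$. Then $\sigma_i(x,y)=Y_A$, so the cells $(x,A)$ and $(y,A)$ are adjacent. Their values differ: in the number $m$ if $A\notin Y_A$, and by the exception otherwise. Thus every cell of an attribute in $V$ lies in a dirty component.

So $D_0\Rightarrow D_1\Rightarrow\cdots$ is an infinite chase.

*The lower bound in (b).* Suppose $M$ is not stratifiable, and let $V=\mathcal A\setminus\Sigma_k$. Each $C\in V$ has an MD $X\to C$ with $C\notin(X\setminus V)^+$, where $C\notin X$ or $C$ is fuzzy. Starting from $X\setminus V$, add the attributes of $(X\cap V)\setminus\{C\}$ one at a time. There are two possibilities.

- (i) $C$ enters the closure when some $B\in V$ is added. The preceding closure $Z$ satisfies $B,C\notin Z$ and $C\in(Z\cup\{B\})^+$, with $B\ne C$.
- (ii) $C$ never enters the closure. Then $C\in X$, so $C$ is fuzzy. The set $Z=(X\setminus\{C\})^+$ satisfies $C\notin Z$ and $C\in F(Z\cup\{C\})$.

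If (ii) occurs for some $C$, put $B_j=C$ and $Z_j=Z$ for all $j$. Otherwise the map $C\mapsto B$ has a cycle. This gives attributes $B_0,B_1,\dots$ and closed sets $Z_j$ such that each $(B_j,B_{j+1},Z_j)$ is a triple $(B,C,Z)$ as in (i). In both cases $B_j,B_{j+1}\notin Z_j$.

Say that $a_m$ and $a_m'$ have *level* $m$. Let $\lambda_j(E)$ be the number of $i<j$ with $E\notin Z_i$. Define tuples $t_0,\dots,t_n$ by $t_j[E]=a_{\lambda_j(E)}$. For $i<j$, the tuples $t_i$ and $t_j$ are equal on the closed set $Z_i\cap\dots\cap Z_{j-1}$ and dissimilar elsewhere. Let $b_j$ be the value of level $\lambda_{j+1}(B_j)$, unprimed in case (i) and primed in case (ii). The initial instance consists of these tuples, with $t_0[B_0]$ replaced by $b_0$.

The chase proceeds in stages $j=0,\dots,n-2$. In stage $j$, each dirty component receives $a_m$, where $m$ is its highest level. There is one exception. As soon as $(t_{j+1},B_{j+1})$ lies in a dirty component, that component receives $b_{j+1}$, and the stage ends. We maintain the following during stage $j$:

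1. $t_{j+1},\dots,t_n$ have their original values.
2. In each attribute $E$, the levels of $t_0,\dots,t_j$ are at most $\lambda_{j+1}(E)$.
3. $t_j$ and $t_{j+1}$ are similar on $Z_j\cup\{B_j\}$.
4. None of $t_0,\dots,t_j$ equals $t_{j+1}$ on $B_{j+1}$.

These conditions hold initially. By conditions 1 and 2, for $i\le j<i'$ the similarity set of $(t_i,t_{i'})$ is contained in that of $(t_{j+1},t_{i'})$, which is closed. Moreover, edges among $t_{j+1},\dots,t_n$ join equal values. Hence, in a dirty component of attribute $E$, all cells of $t_{j+1},\dots,t_n$ hold the value $t_{j+1}[E]$. For $E=B_{j+1}$ this excludes the cells of $t_{j+2},\dots,t_n$, since $B_{j+1}\notin Z_{j+1}$.

In case (ii), conditions 3 and 4 make the stage end in its first round. In case (i) there are no primed values. A round that does not end the stage preserves conditions 1 and 2, by the preceding paragraph. It preserves condition 3 because levels do not decrease. It preserves condition 4 because no dirty component of $B_{j+1}$ reaches level $\lambda_{j+1}(B_{j+1})$. By conditions 3 and 4, the instance is not stable. Each such round increases the sum of all levels, which is bounded, so the stage ends.

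In the last round of stage $j$, the only cell of $t_{j+1},\dots,t_n$ that changes is $(t_{j+1},B_{j+1})$. This gives conditions 1–3 for stage $j+1$. Condition 4 holds in case (i) because $B_{j+2}\notin Z_{j+1}\cup\{B_{j+1}\}$, and in case (ii) because $b_{j+1}$ is primed.

We obtain at least $n-1$ rounds on $n+1$ tuples. □

### Proof of Corollary 1

We use two standard facts about a strongly connected digraph whose cycle lengths have greatest common divisor $\pi$ [3, Chapter 3]. If $\pi=1$, any two vertices are joined by walks of all sufficiently large lengths. In general, the vertices split into classes $U_0,\dots,U_{\pi-1}$ such that every edge goes from some $U_j$ to $U_{j+1}$, with indices modulo $\pi$.

Suppose a component $V$ has $\pi\ge2$. Let $Z$ consist of the attributes outside $V$ that are reachable from $V$. Then $F_V(Z\cup U_j)=Z\cup U_{j+1}$, so $V$ is self-sustaining.

Conversely, suppose all components with a cycle have $\pi=1$, and let $V$ be self-sustaining. Choose $A\in V$ such that every attribute of $V$ that reaches $A$ lies in the component of $A$. Take $Y,p$ as in Definition 3, and an MD $B\to A$ with $B\in Y$. If $B\notin V$, then $A\in F_V^p(Y)$, a contradiction. Otherwise $B$ lies in the component of $A$. For large $j$ we then have $A\in F^{jp}(\{B\})\subseteq F_V^{jp}(Y)\subseteq F_V^p(Y)$, again a contradiction. □

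### Proof of Corollary 2

Let $M$ be stratifiable. Drop all $X\to C$ with $C\in X$. Replace each remaining $X\to C$, where $C\in\Sigma_{j+1}\setminus\Sigma_j$, by $X\cap\Sigma_j\to C$. The result is equivalent to $M$ and acyclic.

If $M$ is not stratifiable, the lower bound proof for Theorem 3(b) gives a cyclic sequence of triples as in case (i). Closures are the same in every equivalent set. Since $Z_j$ is closed, every attribute newly derived from $Z_j\cup\{B_j\}$ is reachable from $B_j$ in the attribute graph of that set. So this graph has a cycle. □

### Proof of Proposition 1

Let $R\ne S$, and let $M_d$ consist of
$$K_iA_{i-1}Z\to A_i,\qquad K_iA_{i-1}A_i\to A_i,\qquad LA_i\to Z\qquad(1\le i\le d).$$
By Lemma 3 and induction, $A_i\notin V_i$. By (1), the attributes $A_i$ change in $O(n^d)$ rounds. After round 0, $Z$ can change only directly after a change of some $A_i$. Hence $r_{M_d}(n)=O(n^d)$.

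For the lower bound, let $m$ be positive and even. The relation $R$ has one tuple $t$. It holds 1 in $A_0$, $L$ and all $K_i$, holds $\bot_0$ in $A_1,\dots,A_d$, and holds 0 in $Z$. For each $i$, the relation $S$ has the following tuples, with $*$ in all unspecified cells:

- $s_{i,b,j}$, for $b\in\{0,1\}$ and $1\le j\le m+1$, with $K_i=1$, $A_{i-1}=b$, $A_i=\bot_b$ and a fresh $Z$-value, its *address*;
- $u_{i,c}$, for $c\in\{0,1,\bot_0,\bot_1\}$, with $L=1$ and $A_i=c$.

The *target* of $s_{i,b,j}$ is $j\bmod2$ if $j\le m$, and $\bot_b$ if $j=m+1$.

Suppose that $(t,Z)$ is modifiable, as it is initially, that $t[A_{i-1}]=b$, and that $t[A_i]\ne s_{i,b,j}[A_i]$. We can then *use* $s_{i,b,j}$ in two rounds. The first sets $t[Z]$ to its address, which makes $(t,A_i)$ modifiable. The second sets $t[A_i]$ to its target $c$. No other components are dirty in these rounds.

Every use below changes $t[A_i]$. Afterwards $(t,Z)$ is adjacent to $(u_{i,c},Z)$. The latter cell holds either $*$ or the address that was in use when $t[A_i]$ last left the value $c$. That address belongs to a tuple whose target is not $c$. So $(t,Z)$ is modifiable again.

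Define a procedure $\mathrm{Run}(i,b)$. For $j=1,\dots,m$, it uses $s_{i,b,j}$ and then, if $i<d$, calls $\mathrm{Run}(i+1,\,j\bmod2)$. Finally, it uses $s_{i,b,m+1}$. We execute $\mathrm{Run}(1,1)$.

Since $m$ is even, the calls with first argument $i$ have $b=1,0,1,0,\dots$. Each call therefore starts with $t[A_i]=\bot_{1-b}$, and $t[A_{i-1}]=b$ holds throughout it. Tuples $s_{i,b,j}$ not yet used in this call keep $\bot_b$ in $A_i$, so they can be used in turn. Those already used follow $t[A_i]$, by the second MD, and the last use restores them all to $\bot_b$.

This gives a chase with at least $m^d$ rounds on $O(m)$ tuples. □

### Proof of Theorem 4

Stratifiability is tested with polynomially many closure computations, which proves (a). In Definition 3 it suffices to consider $p\le2^k$. So $\Phi$ and the sets $V_j$ can be computed in polynomial space.

For hardness, let $\varphi(x_1,\dots,x_q)$ be in conjunctive normal form. Put $\psi_{q+1}=\varphi$ and $\psi_i=\exists x_i\neg\psi_{i+1}$. Deciding $\psi_1$ is the PSPACE-complete problem of evaluating quantified Boolean formulas [16]. We first evaluate $\psi_1$ by a synchronous Boolean network, and then translate the network into MDs.

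*The network.* A *latch* $z$ of level $i$ has the update rule
$$z:=e_1\wedge\dots\wedge e_{i-1}\wedge(z\vee\mathrm{set}(z)).$$
For $i\le q$, level $i$ has four latches:

| $z$ | $a_i$ | $b_i$ | $d_i$ | $w_i$ |
|---|---|---|---|---|
| $\mathrm{set}(z)$ | $d_{i+1}$ | $a_i\wedge\neg d_{i+1}$ | $b_i\wedge d_{i+1}$ | $d_{i+1}\wedge\neg w_{i+1}$ |

It also has the *gate* $e_i:=\neg a_i\vee b_i$. Level $q+1$ has latches $u$ and $d_{q+1}$, with $\mathrm{set}(u)=\mathit{true}$ and $\mathrm{set}(d_{q+1})=u$. It has one gate for each clause of $\varphi$, evaluated at $b_1,\dots,b_q$, and a gate $w_{q+1}$ for the conjunction of the clause gates. Order the variables by level, and within a level as introduced. Then each gate reads only earlier variables. Initially all $e_i$ are 1 and all other variables are 0.

We claim the following about the subnetwork of levels $\ge i$. Start it with its latches at 0 and its $e$-gates at 1. Hold $b_1,\dots,b_{i-1}$ fixed and $e_1,\dots,e_{i-1}$ at 1. Then $d_i$ eventually becomes 1. Whenever $d_i=1$, we have $w_i=\psi_i(b_1,\dots,b_{i-1})$ and $e_i=\dots=e_q=1$.

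For $i=q+1$, this happens after two steps. Let $i\le q$. The latches of level $i$ stay 0 until $d_{i+1}$ becomes 1. By induction this happens at some time $\theta$, with $w_{i+1}=\psi_{i+1}(b_1,\dots,b_{i-1},0)$. Then $a_i=1$ at time $\theta+1$, and $e_i=0$ at time $\theta+2$. At time $\theta+3$ all deeper latches are 0. Next, $b_i=1$ at time $\theta+4$, and $e_i=1$ at time $\theta+5$. The deeper $e$-gates remain 1 during these steps.

From time $\theta+5$ the induction hypothesis applies again, now with $b_i=1$. One step after $d_{i+1}$ returns to 1, we get $d_i=1$. By then $w_i$ has recorded whether one of the two results was false. This proves the claim.

*The MDs.* We use the standard two-rail encoding. There are exact attributes $z$ and $\bar z$ for every variable, and three more exact attributes $G,H,P$.

For a gate $z:=f$, include $HX\to z$ for each term $X$ of a disjunctive normal form of $f$, and $HX\to\bar z$ for each term of one of $\neg f$. These forms are small, since each gate is a conjunction or disjunction of literals.

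For a latch $z$ of level $i$, write $\Gamma=\{H,e_1,\dots,e_{i-1}\}$, view $\mathrm{set}(z)$ as a set of literals, and include
$$\Gamma\cup\{z\}\to z,\qquad \Gamma\cup\mathrm{set}(z)\to z,\qquad H\bar e_j\to\bar z\ \ (j<i),\qquad H\bar z\,\bar l\to\bar z\ \ (l\in\mathrm{set}(z)).$$
Finally, include $G\to l$ for every literal $l$ that is true initially, and
$$G\to H,\qquad H\bar d_1\to H,\qquad Hd_1\bar w_1\to G,\qquad Hd_1w_1\to P,\qquad P\to P,\qquad P\to G.$$

Let $Y_0=F(\{G\})$, and let $\theta$ be the first time at which $d_1=1$. For $r\le\theta$, the set $F^r(Y_0)$ consists of $H$ and the literals true at time $r$.

Suppose $\psi_1$ is false. Then $F^{\theta+1}(Y_0)$ contains $G$ but neither $H$ nor $P$, so $F^{\theta+2}(Y_0)=Y_0$. Let $V$ consist of the attributes that belong to some but not all sets of this cycle. Then $G\in V$, and $F_V$ agrees with $F$ on the cycle. Each $A\in V$ lies in $F(Y)\setminus Y$ for some $Y$ on the cycle. So $V$ is self-sustaining.

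Suppose $\psi_1$ is true. Then $P\in F^{\theta+1}(Y_0)$, and hence $G\in F^r(\{G\})$ for all large $r$. If $G\in F(Y)$ and $F_V^p(Y)\subseteq Y$, then $G\in F_V^{jp}(Y)\subseteq F_V^p(Y)$ for large $j$. So $G$ belongs to no self-sustaining set.

Let $V$ be any nonempty set without $G$. Order the remaining attributes with $H$ first, then the literals in the order of their variables, and $P$ last. Let $A$ be the first attribute of $V$, and consider an MD $X\to A$ with $A\notin X$.

- If $A=P$, take $X'=\{P\}$.
- If the MD is $\Gamma\cup\mathrm{set}(z)\to z$, take $X'=\Gamma\cup\{z\}$. All attributes of $\Gamma$ precede $z$.
- Otherwise $X$ contains only $G$ or attributes that precede $A$. Take $X'=X$.

In each case $X'\to A$ is an MD and $X'\subseteq(X\setminus V)\cup\{A\}$. By Lemma 3, $A$ does not recur in $V$. So there is no self-sustaining set.

By Theorem 3, the constructed set of MDs is terminating iff $\psi_1$ is true. □
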